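# Optimal Interpolation between Stochastic and Adversarial Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much reward can be guaranteed in bandits with knapsacks (BwK) when the environment is neither stochastic nor fully adversarial. With budgets $bT$, a policy can earn the full benchmark in the stochastic case and a fraction $b$ of it in the adversarial case. Suppose that mean rewards and mean consumptions vary over time by factors of at most $1/\sigma_r$ and $1/\sigma_c$. Among policies that are optimal at both extremes, we show that the best fraction with $d$ resources is
$$\Theta\Big(b+\sigma_r\sigma_c+\min\Big\{\frac{\sigma_r}{d},\ \sqrt{\frac{b\sigma_r}{\log 2d}}\Big\}\Big).$$
We find its exact value for $d=1$ and its exact limit as $d\to\infty$. This closes the gap left by Fikioris and Tardos (2023). For one resource we prove more: a single algorithm has the optimal ratio for every convex region in which the means may move, and one change point is as harmful as an adaptive adversary. Our algorithms need no knowledge of the non-stationarity and no bound on its speed. With $m$ arms, their additive loss is $\tilde O(\sqrt{mT})$.

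## 1 Introduction

In bandits with knapsacks (BwK), a learner plays one of $m$ arms in each of $T$ rounds. A play earns a reward and uses some of each of $d$ resources, and the game ends when a budget runs out. The model is due to Badanidiyuru et al. (2013), and it covers pricing with limited supply and budgeted bidding. Throughout, every budget equals $B=bT$ with $b\in(0,1)$.

The two extreme environments are well understood. When the outcomes are i.i.d., a learner can earn as much as the best fixed distribution over arms, up to $\tilde O(\sqrt{mT})$ (Badanidiyuru et al., 2013; Agrawal and Devanur, 2014). When they are adversarial, sublinear regret is impossible (Immorlica et al., 2019), and the best guarantee is a fraction $b$ of this benchmark. One policy can attain both guarantees (Castiglioni et al., 2022).

Liu, Jiang and Li (2022) asked how the best achievable performance changes between these extremes. They introduced a global non-stationarity measure $W$ and proved that regret linear in $W$ is unavoidable. Their bound is therefore sublinear only for asymptotically stationary environments. A seasonal change of ten percent already gives $W=\Theta(T)$.

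Fikioris and Tardos (2023) took up the regime of lasting change. They let the means vary by factors $1/\sigma_r$ and $1/\sigma_c$, and asked for the best competitive ratio of a policy that remains optimal at both extremes. They obtained the ratio
$$A_0:=b+\sigma_r(\sigma_c-b)^+$$
and an impossibility bound of order $b+\sigma_r\sigma_c+\sqrt{b\sigma_r}$. The two can differ by a factor of order $b^{-1/2}$. Their second algorithm narrows the gap, but only when the consumptions have sublinear total variation.

In this paper, we resolve this question. Write $\alpha_d^\star$ for the optimal ratio with $d$ resources.

1. **One resource.** We compute $\alpha_1^\star$ exactly (Corollary 2). The formula is a special case of a general result. For every convex region in which the means may move, one algorithm attains the optimal ratio without knowing the region (Theorems 1 and 2).
2. **Any number of resources.** We determine $\alpha_d^\star$ up to universal constants, for all $b,\sigma_r,\sigma_c$ and $d$ (Theorems 3 and 4). Spending the budget evenly is optimal for $d=1$, but in general it loses a factor polynomial in $d$.
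3. **Many resources.** We show that $A_0\le\alpha_d^\star\le A_0+\sigma_r/d$. Thus $A_0$ is exactly the best guarantee that does not depend on $d$.

All guarantees hold with bandit feedback and against adaptive adversaries. The main algorithmic idea is to compete with rules that reduce the rate of play as the algorithm's own dual price rises. We prove that monotone rules suffice. Monotone rules are mixtures of thresholds, so they can be learned at the $\sqrt T$ rate.

### 1.1 Related literature

The closest work is Fikioris and Tardos (2023). We use their model and their device of scaling a distribution down to the per-round budget. Their impossibility bound is one of the two terms in our formula for $\alpha^\star_1$. The second term, the matching algorithm and the optimal dependence on $d$ are new.

Another line obtains sublinear regret by weakening the benchmark. Slivkins et al. (2024) use a pacing benchmark in switching environments, and Stradi et al. (2025) assume a spending plan. Braverman et al. (2025, 2026) compete with strategies whose spending is nearly even. Convexified benchmarks for constrained learning go back to Mannor et al. (2009). Adapting to an unknown region of the adversary's play is the theme of opportunistic approachability (Bernstein et al., 2014). The general algorithms of Marinov et al. (2026) for that problem have cumulative error $T^{2/3}$ or $T^{3/4}$ under full feedback.

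Several of our tools are standard:

- The Lagrangian template is from Immorlica et al. (2019), and its use with interval regret is from Castiglioni et al. (2024).
- Our primal learner is EXP4 (Auer et al., 2002) with implicit exploration (Neu, 2015) and fixed share (Herbster and Warmuth, 1998).
- Exponential prices scaled by a guess of the optimum are as in Buchbinder and Naor (2009) and Kesselheim and Singla (2020).
- Our lower bounds reuse rapidly increasing rewards (Balseiro and Gur, 2019; Fikioris and Tardos, 2023) and the halving construction of Azar et al. (1995).

## 2 Problem Setup

There are $m\ge2$ arms. One of them is a *null arm* with no reward and no consumption. In round $t$, an adversary who sees the past chooses the distribution of all arms' outcomes. The learner plays $i_t$ without seeing this choice, and observes only its own reward $r_t\in[0,1]$ and consumption $c_t\in[0,1]^d$. Let $\mu_t\in[0,1]^m$ and $C_t\in[0,1]^{d\times m}$ be the conditional means of the outcomes.

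The game ends in the first round in which a budget is exceeded, and that round earns nothing. Total consumption of a resource is thus at most $B+1$. We write $\mathrm{Rew}_t$ for the reward of the first $t$ rounds, $\mathrm{Rew}=\mathrm{Rew}_T$, and $\mathbf b=(b,\dots,b)^\top$.

A pair $(x,\tau)$ with $x\in\Delta_m$ is *feasible* if $\sum_{t\le\tau}C_tx\le T\mathbf b$. The benchmark is the usual best fixed distribution:
$$\mathrm{OPT}(t):=\max\Big\{\sum_{s\le\tau}\mu_s^\top x:\ (x,\tau)\text{ feasible},\ \tau\le t\Big\},\qquad \mathrm{OPT}:=\mathrm{OPT}(T).$$
Appendix C treats the dynamic benchmark. For $s\in[0,1]$, the distribution $sx$ plays $x$ with probability $s$ and the null arm otherwise.

Fix $b$ and $d$. A policy, specified for all $m$ and $T$, has *ratio* $\alpha$ on a class of environments if for each $m$ we have $\mathbb E[\alpha\,\mathrm{OPT}-\mathrm{Rew}]\le o(T)$ uniformly over the class. A policy is *best-of-both-worlds* if it has ratio $1$ on i.i.d. environments and ratio $b$ on all environments.

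The symbols $O,\Omega,\Theta$ hide universal constants. Additive losses are measured in units of
$$R:=\frac1b\sqrt{mT}\,\log(mdT).$$
We assume $R\le T/6$, since otherwise our guarantees are trivial.

### 2.1 A Motivating Example

Take one resource and one non-null arm, whose reward is always $1$.

Suppose first that the arm consumes $1$ in the first $bT$ rounds and $0$ afterwards. Then $\mathrm{OPT}=T$. A constant rate of play that is affordable in every round earns only $bT$. This is the comparison behind the ratio $A_0$. Spending at most $b$ per round, at a varying rate of play, earns $(1-b+b^2)T$.

Suppose next that the arm consumes $\sqrt b$ in the first $\sqrt b\,T$ rounds and $1$ afterwards. Now $\mathrm{OPT}=\sqrt b\,T$, and even spending earns a fraction $2\sqrt b-b$ of it.

Both instances have one change point, so a sliding window can track them. An adversary may instead change the consumption in every round, in response to the learner's actions. The right rate of play then cannot be estimated. We will show that this extra power does not lower the ratio.

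### 2.2 Non-stationarity Measures and Two-Phase Instances

Following Fikioris and Tardos (2023), an environment is *$(\sigma_r,\sigma_c)$-stationary*, for $\sigma_r,\sigma_c\in[0,1]$, if on every history
$$\mu_t\ge\sigma_r\mu_s\quad\text{and}\quad C_t\ge\sigma_cC_s\qquad\text{entrywise, for all }s,t.$$
Let $\alpha^\star_d=\alpha_d^\star(b,\sigma_r,\sigma_c)$ be the supremum of the ratios of best-of-both-worlds policies on this class. The policies in this definition may know $\sigma_r$ and $\sigma_c$. Ours will not.

For $d=1$ we use a more general measure. A *region* is a nonempty compact convex set $\mathcal K\subseteq[0,1]^2$ of reward–consumption pairs. With distances in the norm $|r|+|c|/b$, define
$$W(x,\mathcal K):=\sum_{t=1}^T\operatorname{dist}\big((\mu_t^\top x,\ C_tx),\ \mathcal K\big).$$
If $\mathcal K$ is the single point given by the time average, this is at most $W_1+W_2/b$ in the notation of Liu et al. (2022). In a $(\sigma_r,\sigma_c)$-stationary environment, it vanishes for some rectangle
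$$\mathcal K=[\sigma_r\bar r,\bar r]\times[\sigma_c\bar c,\bar c].\tag{1}$$
Other regions describe additive bands, or rewards and consumptions that move together.

Even spending on an arm with means $y=(r,c)$ earns
$$f(y):=r\min\{1,b/c\}$$
per round, where $f(r,0)=r$. Consider an instance with means $y$ for a fraction $p$ of the horizon and $y'=(r',c')$ afterwards. The benchmark either stops at the change ($\chi=0$) or continues ($\chi=1$).

**Definition 1.** The *two-phase ratio* $\alpha(\mathcal K)$ is the largest $\alpha\le1$ such that
$$pf(y)+(1-p)f(y')\ \ge\ \alpha\,\big(pr+(1-p)\chi r'\big)\tag{2}$$
whenever $y,y'\in\mathcal K$, $\chi\in\{0,1\}$, $c>b>\chi c'$, and $pc+(1-p)\chi c'=b$.

This ratio has a dual certificate.

**Lemma 1.** *There is $\theta\in[0,1/b]$ such that for all $(r,c)\in\mathcal K$,*
$$f(r,c)\ge\alpha(\mathcal K)\,r+\theta(b-c)\qquad\text{and}\qquad f(r,c)\ge\theta b.$$

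## 3 Price-Threshold Learning for Non-stationary BwK

Algorithm 1 is a primal-dual method. Its primal learner does not compete with fixed arms. It competes with experts of the form "play arm $i$ while the price is below a threshold."

**Algorithm 1 (Price-threshold learning).** Set $\eta=T^{-1/2}$, $\beta=(mT)^{-1/2}$ and $\lambda_{\min}=\eta/(bd)$. Let $\lambda_{1,j}=\lambda_{\min}$ for all $j$, and let $w_1$ be uniform on $\mathcal E=[m]\times\{0,\dots,T\}$. In round $t$:

1. If some resource has less than one unit left, play the null arm from now on.
2. Let $u_t=\lfloor Tb\|\lambda_t\|_1\rfloor/T$. Expert $z=(i,k)$ recommends $z(t)=i$ if $u_t<k/T$, and the null arm otherwise.
3. Play $i_t\sim p_t$, where $p_{t,i}=\sum_{z:z(t)=i}w_{t,z}$.
4. Set
$$\hat\ell_{t,i}=\frac b4\cdot\frac{(1-r_t+\lambda_t^\top c_t)\,\mathbb 1\{i_t=i\}}{p_{t,i}+\beta},\qquad w_{t+1,z}=\Big(1-\frac1T\Big)\frac{w_{t,z}e^{-\beta\hat\ell_{t,z(t)}}}{\sum_ip_{t,i}e^{-\beta\hat\ell_{t,i}}}+\frac1{|\mathcal E|T}.$$
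5. Set $\lambda_{t+1,j}=\max\{\lambda_{\min},\ \lambda_{t,j}e^{\eta(c_{t,j}-b)}\}$ for each $j$.

The next two lemmas are standard in form. They concern the rounds before step 1 stops the algorithm. We write $C_{t,i}$ for column $i$ of $C_t$.

**Lemma 2.** *Run steps 3–4 for at most $T$ rounds with at most $m(T+1)$ experts. Suppose that the recommendations and prices are determined by the past, with $\lambda_t\ge0$ and $\|\lambda_t\|_1\le3/b$. With probability at least $1-T^{-2}$, for all intervals $I$ and experts $z$,*
$$\sum_{t\in I}(r_t-\lambda_t^\top c_t)\ge\sum_{t\in I}\big(\mu_{t,z(t)}-\lambda_t^\top C_{t,z(t)}\big)-O(R).$$

**Lemma 3.** *In Algorithm 1, for all $t$, $j$ and intervals $I$,*
$$\|\lambda_t\|_1\le\frac3b,\qquad\sum_{s\le t}c_{s,j}\le bt+O(bR),\qquad\sum_{s\in I}\lambda_s^\top(\mathbf b-c_s)\le\frac{7\sqrt T}b.$$

Call a non-increasing function $\phi:[0,1]\to[0,1]$ a *throttle*, and put
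$$g_\phi(r,c):=\inf_{u\in[0,1]}\big\{u+\phi(u)\,(r-uc/b)\big\}.$$
This is the Lagrangian payoff of playing at rate $\phi(u)$ when the price is $u/b$, evaluated at the least favorable price.

**Proposition 1.** *For any $d$, with probability at least $1-T^{-2}$, Algorithm 1 satisfies*
$$\sum_{t\in I}r_t\ \ge\ \sum_{t\in I}g_\phi\big(\mu_t^\top x,\ \|C_tx\|_\infty\big)-O(R)$$
*simultaneously for all intervals $I$, all $x\in\Delta_m$ and all throttles $\phi$.*

Constant throttles recover the first guarantee of Fikioris and Tardos (2023).

**Corollary 1.** *On the event of Proposition 1, $\mathrm{Rew}\ge A_0\,\mathrm{OPT}-O(R)$ in every $(\sigma_r,\sigma_c)$-stationary environment. In particular, Algorithm 1 is best-of-both-worlds.*

The key step is that general throttles realize every affine lower bound on $f$.

**Lemma 4.** *Let $\mathcal K$ be a region, and let $L$ be affine with $L\le f$ on $\mathcal K$. Then some throttle $\phi$ satisfies $g_\phi\ge L$ on $\mathcal K$.*

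Applying Lemma 4 to the two affine functions of Lemma 1 gives our first main result.

**Theorem 1.** *Let $d=1$. In any environment, with probability at least $1-T^{-2}$, Algorithm 1 satisfies*
$$\mathrm{Rew}\ \ge\ \alpha(\mathcal K)\sum_{t\le\tau}\mu_t^\top x\ -\ 2W(x,\mathcal K)\ -\ O(R)$$
*simultaneously for all feasible $(x,\tau)$ and all regions $\mathcal K$.*

The region may be chosen in hindsight. Movement inside it is paid for in the ratio, and movement outside it is paid for additively. A single point has $\alpha(\mathcal K)=1$, which gives a bound of the form studied by Liu et al. (2022). No local variation budget appears.

The ratio cannot be improved for any region, even by a policy designed for that region.

**Theorem 2 (Impossibility for one resource).** *Let $d=1$, let a policy have ratio $1$ on i.i.d. environments, and let $\alpha(\mathcal K)<\alpha\le1$. There is $\kappa>0$ with the following property. For all large $T$, some deterministic three-armed instance with one change point has a feasible $(x,\tau)$ with $W(x,\mathcal K)=0$ and*
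$$\mathbb E[\mathrm{Rew}]\le\alpha\sum_{t\le\tau}\mu_t^\top x-\kappa T.$$
*If $\mathcal K$ has the form (1), the instance is $(\sigma_r,\sigma_c)$-stationary.*

Evaluating Definition 1 on rectangles gives the exact interpolation curve.

**Corollary 2.** *We have $\alpha_1^\star=\min\{A_1,A_2\}$, where*
$$A_1=\begin{cases}b+\sigma_r(1-b)&\text{if }\sigma_r\le b,\\ 2\sqrt{b\sigma_r}-b\sigma_r&\text{if }\sigma_r\sigma_c^2\le b\le\sigma_r,\\ \sigma_r\sigma_c+b/\sigma_c-b\sigma_r&\text{if }b\le\sigma_r\sigma_c^2,\end{cases}\qquad A_2=\inf_{\substack{b\le h\le1\\ h>\sigma_c}}\frac{h(h-\sigma_c)+\sigma_r(1-h)}{(h-\sigma_c)+\sigma_r(1-h)},$$
*and $A_2=1$ if $\sigma_c=1$. Algorithm 1 attains this ratio for all $(\sigma_r,\sigma_c)$ at once, with additive loss $O(R)$. Moreover, $\alpha^\star_1=A_1$ whenever $A_1\le(1+\sigma_c)/2$.*

The term $A_1$ is the impossibility bound of Fikioris and Tardos (2023). Corollary 2 shows that it is attained when it is small, with no assumption on total variation. For example, if $b=0.01$, $\sigma_r=0.25$ and $\sigma_c\le0.01$, the guarantee rises from $A_0=0.01$ to $0.0975$. The bound $A_1$ is not always tight. For $b=1/2$, $\sigma_r=1$ and $\sigma_c=0$, the answer is $A_2=3/4$, strictly between $A_0=1/2$ and $A_1\approx0.914$.

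## 4 Extension to Multiple Resources

With several resources, even spending is no longer optimal. Suppose $bd\le\sigma_r$ and $\sigma_c=0$, and let $p=\sqrt{b\sigma_rd}$. For $pT$ rounds, an arm earns $1$ and consumes $bd/p$ of one resource at a time, taking the resources in $d$ equal phases. Afterwards it earns $\sigma_r$ and consumes one unit of everything. Spending at most $b$ of each resource per round has ratio at most $2\sqrt{b\sigma_r/d}$, because $d-1$ budgets lie idle in each phase.

To do better, a policy must save resources and spend them in bursts. It may do so only when neither extreme guarantee is at risk. Algorithm 2 tests this with a constant-factor estimate of $\mathrm{OPT}(t)$, which is cheap to maintain.

Let $\varepsilon=\sqrt{m/T}$. In an exploration round, estimate the played arm's means by $m/\varepsilon$ times its outcome. Set all other estimates to zero. Let $\widehat{\mathrm{OPT}}(t)$ be $\mathrm{OPT}(t)$ computed from these estimates, and put
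$$U_t=6\,\widehat{\mathrm{OPT}}(t)+6R,\qquad\Gamma_k=1000^k.$$
Round $t+1$ belongs to *epoch* $k$ if $\Gamma_k\le U_t<\Gamma_{k+1}$. It is *free* if
$$bU_t\ \le\ \mathrm{Rew}_t\ \le\ \frac{t}{144\,T}\,U_t.\tag{3}$$
The left inequality certifies that the adversarial guarantee is currently met. The right one fails in an i.i.d. environment once the reward is non-negligible.

**Algorithm 2 (Price-threshold learning with a reserve).** In each round:

1. If some resource has less than one unit left, play the null arm from now on.
2. With probability $\varepsilon$, *explore* by playing a uniformly random arm.
3. Otherwise, if the round is free, make it a *packing round* with probability $1/2$. Every remaining round is a *base round*, in which steps 2–5 of Algorithm 1 are run.
4. In a packing round of epoch $k$, let $B_k$ be $b$ times the number of packing rounds in epoch $k-1$. Let $Z_j$ be the consumption of resource $j$ in the earlier packing rounds of epoch $k$.
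   - If $B_k<\log2d$ or $\Gamma_k>T$, play the null arm.
   - Otherwise set $\nu_j=\frac{\Gamma_k}{dB}(2d)^{Z_j/B_k}$. If $\|\nu\|_1\ge2\Gamma_k/B$, play the null arm.
   - Otherwise run steps 3–4 of Algorithm 1 with price $\nu$ and one constant expert per arm. These weights are separate from the base weights and are reset in each epoch.

**Theorem 3.** *With probability $1-O(1/T)$, Algorithm 2 satisfies the following.*

1. *In every environment, $\mathrm{Rew}\ge b\,\mathrm{OPT}-O(R)$.*
2. *If the means are constant, $\mathrm{Rew}\ge\mathrm{OPT}-O(R)$.*
3. *In a $(\sigma_r,\sigma_c)$-stationary environment,*
$$\mathrm{Rew}\ge\Omega\Big(b+\sigma_r\sigma_c+\min\Big\{\frac{\sigma_r}d,\sqrt{\frac{b\sigma_r}{\log2d}}\Big\}\Big)\,\mathrm{OPT}-O(R/b).$$

Both terms in the minimum are necessary.

**Theorem 4 (Impossibility for several resources).** *Suppose a policy has ratio $b$ on all environments and ratio $\alpha$ on $(\sigma_r,\sigma_c)$-stationary ones. Then*

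1. $\alpha\le b+\sigma_r\big(\sigma_c+\frac{1-\sigma_c}d-b\big)^+$;
2. $\alpha\le3b+2\sigma_r\sigma_c+3\sqrt{b\sigma_r/\lfloor\log_2d\rfloor}$ *if $d\ge2$.*

*The hard instances are deterministic and oblivious, and their number of arms does not depend on $T$.*

Part 1 uses a chain of arms with nearly equal rewards. At each time, the slightly better arms consume every resource. A policy that protects the ratio $b$ must play them, and so it never builds a reserve.

Combining Theorems 3 and 4 with Corollaries 1 and 2 gives the characterization.

**Corollary 3.** *For all $b,\sigma_r,\sigma_c$ and $d$,*
$$\alpha_d^\star=\Theta\Big(b+\sigma_r\sigma_c+\min\Big\{\frac{\sigma_r}d,\sqrt{\frac{b\sigma_r}{\log2d}}\Big\}\Big),\qquad A_0\le\alpha_d^\star\le A_0+\frac{\sigma_r(1-\sigma_c)}d.$$

For $\sigma_c=0$ there are three regimes. The ratio decays like $1/\sqrt{\log d}$ until $d$ is about $\sqrt{\sigma_r/b}$, up to a logarithmic factor. It then decays like $1/d$. From $d\approx\sigma_r/b$ on, it has the adversarial order $b$.

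We do not determine the exact constant for general $2\le d<\infty$, and we have not optimized the dependence of the additive loss on $b$. Our impossibility results concern policies that keep the extreme guarantees exactly. The trade-off for policies that keep them only approximately is left open.

## Appendix A. Proofs of Section 2 and Section 3

### A.1 Proof of Lemma 1

Write $\alpha=\alpha(\mathcal K)$ and set
$$\theta=\inf\Big\{\frac{f(y')-\alpha\chi r'}{b-\chi c'}:\ y'\in\mathcal K,\ \chi\in\{0,1\},\ \chi c'<b\Big\}.$$
Every numerator is nonnegative, because $f(y')=r'$ when $c'<b$. Taking $\chi=0$ gives $\theta b\le f\le1$ on $\mathcal K$. This proves the second inequality and $\theta\in[0,1/b]$.

The first inequality holds by definition when $c<b$. When $c=b$, it holds because $f=r$. Let $c>b$. For any $(y',\chi)$ as above, the weight $p$ in (2) satisfies $p(c-b)=(1-p)(b-\chi c')>0$. Rearranging (2) and dividing by this number gives
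$$\frac{\alpha r-f(y)}{c-b}\le\frac{f(y')-\alpha\chi r'}{b-\chi c'}.$$
Take the infimum on the right. ∎

### A.2 Proofs of Lemma 2 and Lemma 3

*Lemma 2.* Let $\ell_{t,i}\in[0,1]$ be the value that $\frac b4(1-r_t+\lambda_t^\top c_t)$ takes if arm $i$ is played, and let $\bar\ell_{t,i}$ be its conditional mean. Since $v/(1+v)\le\log(1+v)$ for $v\ge0$, we have, when $p_{t,i}>0$,
$$\beta\hat\ell_{t,i}\le\log\big(1+\beta\ell_{t,i}\mathbb 1\{i_t=i\}/p_{t,i}\big).$$
Hence the conditional mean of $e^{\beta\hat\ell_{t,i}}$ is at most $e^{\beta\bar\ell_{t,i}}$. This also holds when $p_{t,i}=0$.

Apply Markov's inequality and a union bound over intervals, experts and constant arms. With probability at least $1-T^{-2}$, for every interval $I$ and every such sequence $z$,
$$\sum_{t\in I}\big(\hat\ell_{t,z(t)}-\bar\ell_{t,z(t)}\big)\le O(\log(mT))/\beta.\tag{4}$$

Next use $e^{-v}\le1-v+v^2/2$ for $v\ge0$, and $p_{t,i}\hat\ell_{t,i}\le1$. The update gives
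$$\log\frac{w_{t+1,z}}{w_{t,z}}\ge\log\Big(1-\frac1T\Big)-\beta\hat\ell_{t,z(t)}+\beta\sum_ip_{t,i}\hat\ell_{t,i}-\frac{\beta^2}2\sum_i\hat\ell_{t,i}.$$
All weights lie in $[1/(|\mathcal E|T),1]$, and $\ell_{t,i_t}=\sum_i(p_{t,i}+\beta)\hat\ell_{t,i}$. Summing over $I$ yields
$$\sum_{t\in I}\big(\ell_{t,i_t}-\hat\ell_{t,z(t)}\big)\le\frac{\log(|\mathcal E|T)+2}\beta+\frac{3\beta}2\sum_{t\in I}\sum_i\hat\ell_{t,i}.$$
By (4), the double sum is at most $mT+O(m\log(mT))/\beta$. Using (4) again and $m\le T$, we get
$$\sum_{t\in I}\big(\ell_{t,i_t}-\bar\ell_{t,z(t)}\big)\le O\big(\sqrt{mT}\log(mT)\big).$$
Multiply by $4/b$. ∎

*Lemma 3.* Initially $\|\lambda_1\|_1\le1/b$. If $\|\lambda_t\|_1<1/b$, then $\|\lambda_{t+1}\|_1\le e^\eta/b\le3/b$. Otherwise $u_t\ge1$, every expert recommends the null arm, and no price increases. This proves the first claim.

The update gives $\lambda_{t+1,j}\ge\lambda_{\min}\exp\big(\eta\sum_{s\le t}(c_{s,j}-b)\big)$. Therefore
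$$\sum_{s\le t}(c_{s,j}-b)\le\sqrt T\log(3d\sqrt T)=O(bR).$$

Finally, $\lambda_{t+1,j}\le\lambda_{t,j}e^{\eta(c_{t,j}-b)}+\eta\lambda_{\min}$. With $e^v\le1+v+v^2$ for $|v|\le1$, this gives
$$\|\lambda_{t+1}\|_1-\|\lambda_t\|_1\le\eta\,\lambda_t^\top(c_t-\mathbf b)+4\eta^2/b.$$
Sum over $I$ and divide by $\eta$. ∎

### A.3 Proofs of Proposition 1 and Corollary 1

*Proposition 1.* By Lemma 3, step 1 affects only the last $O(R)$ rounds. Since $g_\phi\le1$, we may remove these rounds from $I$.

Draw an expert $z=(i,k)$ with $i\sim x$ and, independently, $\mathbb P(k>l)=\phi(l/T)$ for $l=0,\dots,T-1$. This is possible because $\phi$ is non-increasing. Consider the average over $z$ of
$$\mu_{t,z(t)}+\lambda_t^\top(\mathbf b-C_{t,z(t)}).$$
If $u_t\ge1$, it equals $b\|\lambda_t\|_1\ge1\ge g_\phi$. If $u_t<1$, it equals
$$b\|\lambda_t\|_1+\phi(u_t)\big(\mu_t^\top x-\lambda_t^\top C_tx\big)\ \ge\ g_\phi(\mu_t^\top x,\|C_tx\|_\infty)-\frac1{bT},$$
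because $u_t\le b\|\lambda_t\|_1\le u_t+1/T$.

Now average Lemma 2 over $z$, add $\sum_{t\in I}\lambda_t^\top\mathbf b$ to both sides, and apply the last claim of Lemma 3. The event of Lemma 2 does not depend on $I$, $x$ or $\phi$. ∎

*Corollary 1.* We follow Fikioris and Tardos (2023). Call $x$ *affordable* if $C_tx\le\mathbf b$ for all $t$. With $\phi\equiv1$, Proposition 1 gives
$$\sum_{t\in I}r_t\ge\sum_{t\in I}\mu_t^\top x-O(R)\qquad\text{for every affordable }x.\tag{5}$$
It suffices to find an affordable distribution with total mean reward at least $A_0\mathrm{OPT}$.

Let $(x,\tau)$ attain $\mathrm{OPT}>0$. Put $\bar c=\max_t\|C_tx\|_\infty$ and $s=\min\{1,b/\bar c\}\ge b$. Then $sx$ is affordable, and we are done if $s=1$.

Otherwise $\tau\sigma_c\bar c\le B$ gives $T/\tau\ge\max\{1,\sigma_c/s\}$. Every round after $\tau$ has $\mu_t^\top x\ge\sigma_r\mathrm{OPT}/\tau$. Hence $sx$ earns at least
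$$s\big(1+\sigma_r(T/\tau-1)\big)\mathrm{OPT}\ge\big(s+\sigma_r(\sigma_c-s)^+\big)\mathrm{OPT}.$$
The last coefficient is non-decreasing in $s$, so it is at least $A_0$. ∎

### A.4 Proof of Lemma 4

For $u\in[0,1]$, let
$$S(u)=\big\{s\in[0,1]:\ u+s(r-uc/b)\ge L(r,c)\text{ for all }(r,c)\in\mathcal K\big\}.$$
For a fixed $(r,c)\in\mathcal K$, the choice $s=\min\{1,b/c\}$ gives $sr+u(1-sc/b)\ge f(r,c)\ge L(r,c)$. The difference between the two sides of the defining inequality is affine in $s$ and affine in $(r,c)$. By the minimax theorem, $S(u)$ is nonempty. It is also closed.

Put $\phi(u)=\min S(u)$. Then $g_\phi\ge L$ on $\mathcal K$, and it remains to prove that $\phi$ is non-increasing.

Suppose that $u<u'$ and $s:=\phi(u)<\phi(u')$. Then $s\notin S(u')$, so some $(r,c)\in\mathcal K$ satisfies
$$u'+s(r-u'c/b)<L(r,c).\tag{6}$$
Comparing (6) with $s\in S(u)$ gives $(u'-u)(1-sc/b)<0$, so $s>b/c$. Comparing (6) with $\phi(u')\in S(u')$ gives $r-u'c/b>0$. Therefore
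$$u'+s(r-u'c/b)>u'+\frac bc\,(r-u'c/b)=\frac{rb}c\ge f(r,c)\ge L(r,c).$$
This contradicts (6). ∎

### A.5 Proof of Theorem 1

Take $\theta$ from Lemma 1. Let $L_1(r,c)=\alpha(\mathcal K)r+\theta(b-c)$ and $L_0=\theta b$, and let $\phi_1,\phi_0$ be their throttles from Lemma 4.

The functions $L_\chi$ and $g_{\phi_\chi}$ are $1$-Lipschitz in the norm $|r|+|c|/b$. Hence, for all $y$,
$$g_{\phi_\chi}(y)\ge L_\chi(y)-2\operatorname{dist}(y,\mathcal K).$$
Apply Proposition 1 with $\phi_1$ on $[1,\tau]$ and with $\phi_0$ on $(\tau,T]$:
$$\mathrm{Rew}\ge\alpha(\mathcal K)\sum_{t\le\tau}\mu_t^\top x+\theta\Big(B-\sum_{t\le\tau}C_tx\Big)-2W(x,\mathcal K)-O(R).$$
The second term is nonnegative by feasibility. ∎

### A.6 Proof of Theorem 2

Choose $y,y',\chi,p$ that violate (2) for the given $\alpha$. Then $r>0$, since (2) holds for every $\alpha\le1$ when $r=0$. Let $h=b/c<1$ and fix $\zeta\in(0,1-h)$.

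Arm 1 has outcome $y$ for $\lfloor pT\rfloor$ rounds and $y'$ afterwards. Arm 2 always has $h+\zeta$ times the reward of arm 1 and $h$ times its consumption. The third arm is null. If $\mathcal K$ has the form (1), this instance is $(\sigma_r,\sigma_c)$-stationary.

Let $x$ be arm 1. Take $\tau=\lfloor pT\rfloor$ if $\chi=0$, and $\tau=T$ if $\chi=1$. This pair is feasible, has $W(x,\mathcal K)=0$, and earns at least $T(pr+(1-p)\chi r')-1$.

Consider the stationary instance in which the first phase never ends. There arm 2 consumes exactly $b$, so $\mathrm{OPT}\ge(h+\zeta)rT$. If $N$ counts the plays of arm 2, then
$$\mathrm{Rew}\le\frac rc(B+1)+\zeta rN=hrT+\frac rc+\zeta rN.$$
Ratio $1$ therefore forces $\mathbb E N=T-o(T)$.

The two instances agree during the first phase. So in that phase the policy earns at most $pT(f(y)+\zeta)+o(T)$ and spends at least $pB-o(T)$, in expectation.

In the second phase each play earns at most $r'$. If $c'>0$, it also earns at most $\zeta$ plus $r'/c'$ times its consumption. The expected reward of this phase is thus at most $(1-p)T(f(y')+\zeta)+o(T)$. In total,
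$$\mathbb E[\mathrm{Rew}]\le T\big(pf(y)+(1-p)f(y')+\zeta\big)+o(T).$$
Since (2) is strictly violated, a small enough $\zeta$ gives the claim. ∎

### A.7 Proof of Corollary 2

No ratio exceeds $1$, because the class contains the i.i.d. environments. By Corollary 1 and Theorems 1 and 2, $\alpha_1^\star$ is the infimum of $\alpha(\mathcal K)$ over the rectangles (1), and Algorithm 1 attains it.

We minimize the left side of (2) divided by $pr+(1-p)\chi r'$, over pairs $y,y'$ in a common rectangle. We may assume $r>0$. Let $h=b/c\in[b,1)$.

*Case $\chi=0$.* Here $p=h$, and the quotient is $h+(1-h)f(y')/(hr)$. It is smallest at $r'=\sigma_rr$ and $c'=\min\{1,c/\sigma_c\}$, where it equals
$$h+\sigma_r(1-h)\max\{\sigma_c,b/h\}.\tag{7}$$
This is non-decreasing for $h\ge b/\sigma_c$, and it equals $h+b\sigma_r/h-b\sigma_r$ below that point. Its infimum is reached at $\sqrt{b\sigma_r}$ clipped to $[b,b/\sigma_c]$, which gives $A_1$.

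*Case $\chi=1$.* Here $\sigma_cc\le c'<b$, so $h>\sigma_c$. The quotient is the average of $h$ and $1$ with weights $(b-c')r$ and $(c-b)r'$. It is smallest at $c'=\sigma_cc$ and $r'=\sigma_rr$. This gives $A_2$.

For the last claim, let $a\ge h$ be the quotient in $A_2$ at some $h$. It satisfies
$$(a-h)(h-\sigma_c)=\sigma_r(1-a)(1-h).$$
If $a\le(1+\sigma_c)/2$, then $0<h-\sigma_c\le1-a$, so $a\ge h+\sigma_r(1-h)$. By (7), this is at least $A_1$. Hence $A_2\ge\min\{A_1,(1+\sigma_c)/2\}$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 3

We first collect events that hold together with probability $1-O(1/T)$.

**The estimate of the optimum.** Let $X_s\in[0,\sqrt{mT}]$ be the estimate of one entry of $(\mu_s,C_s)$. Its conditional mean $\bar X_s$ is that entry. On $[0,1]$ we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. So the exponentials of $\sum_s(X_s-2\bar X_s)/\sqrt{mT}$ and $\sum_s(\bar X_s/2-X_s)/\sqrt{mT}$ are supermartingales. By Ville's inequality, with probability at least $1-T^{-3}$, for all entries and all $t$,
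$$\frac12\sum_{s\le t}\bar X_s-3bR\le\sum_{s\le t}X_s\le2\sum_{s\le t}\bar X_s+3bR.$$
Recall that $3bR\le B/2$. If $(x,\tau)$ is feasible for the true or the estimated program, then $(x/3,\tau)$ is feasible for the other. This gives $\mathrm{OPT}(t)\le6\widehat{\mathrm{OPT}}(t)+6R$ and $\widehat{\mathrm{OPT}}(t)\le6\mathrm{OPT}(t)+3R$. Hence
$$\mathrm{OPT}(t)\le U_t\le36\,\mathrm{OPT}(t)+24R.\tag{8}$$

**Sampling of rounds.** Apply Azuma's inequality for each arm and interval, and use $\varepsilon T\le R$. For all intervals $I$ before the stop and all $x$, the following hold up to an additive $O(R)$:

- (S1) The base rounds of $I$ carry at least half of $\sum_{t\in I}\mu_t^\top x$.
- (S2) They carry all of it if $I$ contains no free round.
- (S3) The packing rounds of $I$ carry half of it if every round of $I$ is free.

**The learners.** The type of a round is drawn independently of its outcomes, given the past. The base rounds therefore form an adaptive environment with the same conditional means. Lemma 3, Proposition 1 and (5) apply to them. Likewise, Lemma 2 applies to the packing learner in each of the $O(\log T)$ epochs with $\Gamma_k\le T$, since its prices satisfy $\|\nu\|_1\le2/b$.

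**The budget.** While the packing learner is active, $(2d)^{Z_j/B_k}<2d$, so $Z_j<B_k$. It thus uses at most $B_k+1$ of each resource in epoch $k$. The amount $B_k$ is $b$ per packing round of the previous epoch. By a Chernoff bound, there are $O(bR)$ exploration rounds.

With Lemma 3, total consumption by time $t$ is at most $bt+O(bR)$. The number $T'$ of rounds before the stop is therefore at least $T-O(R)$. Replacing $T$ by $T'$ changes each reward sum below by $O(R)$.

**Part 1.** Let $s+1$ be the last free round, with $s=0$ if there is none. By (3) and (8), $\mathrm{Rew}_s\ge b\,\mathrm{OPT}(s)$.

Let $x$ attain $\mathrm{OPT}$. Then $\mathrm{OPT}\le\mathrm{OPT}(s)+\sum_{t>s}\mu_t^\top x$. The distribution $bx$ is affordable. By (5) and (S2), the rounds after $s+1$ earn at least $b\sum_{t>s}\mu_t^\top x-O(R)$. Add the two reward bounds.

**Part 2.** Let $v$ be the largest mean reward of an affordable distribution, so that $\mathrm{OPT}=Tv$. Take $s$ as above. By (5) and (S1), $\mathrm{Rew}_s\ge sv/2-O(R)$. By (3) and (8), $\mathrm{Rew}_s\le sv/4+R$. Hence $sv=O(R)$. By (5) and (S2), the later rounds earn at least $(T-s)v-O(R)$.

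**Part 3.** Let $\bar r=\max_{t,i}\mu_{t,i}$, which we may assume is positive, and let $P=\mathrm{OPT}(T')$.

The proof of Corollary 1 gives an affordable distribution earning $A_0\mathrm{OPT}$. Playing the arm that attains $\bar r$ with probability $b$ is also affordable. By (5) and (S1),
$$\mathrm{Rew}\ge\tfrac12\max\{A_0\mathrm{OPT},\ b\sigma_r\bar rT\}-O(R).\tag{9}$$
Since $A_0\ge\max\{b,\sigma_r\sigma_c\}$, only the term with the minimum remains.

For $a\in[0,1]$, consider the throttle $\phi(u)=a\,\mathbb 1\{u<a\bar r\}$. It satisfies $g_\phi(r,c)\ge ar-a^2\bar rc/b$ for $r\le\bar r$. A pair $(x,\tau)$ attaining $\mathrm{OPT}(t)$ has $\sum_{s\le\tau}\|C_sx\|_\infty\le dB$. Proposition 1 and (S1) give
$$\mathrm{Rew}_t\ge a\,\mathrm{OPT}(t)/2-a^2\bar rdT-O(R).$$
Taking $a=\mathrm{OPT}(t)/(4\bar rdT)\le1$, we obtain
$$\mathrm{Rew}_t\ge\frac{\mathrm{OPT}(t)^2}{16\,\bar rdT}-O(R)\qquad(t\le T').\tag{10}$$

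Let $M$ be a large universal constant. If $P\le MR/b$, the claim is trivial. If $P\le Mbd\bar rT$, then (9) gives $\mathrm{Rew}\ge\sigma_rP/(2Md)-O(R)$. In the remaining case we will show that
$$\mathrm{Rew}\ge\Omega\Big(\frac{P^2}{\bar rT\log2d}\Big)-O(R).\tag{11}$$
The geometric mean of (9) and (11) then gives $\mathrm{Rew}+O(R)\ge\Omega\big(\sqrt{b\sigma_r/\log2d}\big)P$, which finishes the proof.

**Proof of (11).** Choose $k$ with $\Gamma_{k+1}\le P<\Gamma_{k+2}$. Since $P>MR/b$, the number $\Gamma_{k-1}$ is a large multiple of $R/b$. Let $t_l$ be the first $t$ with $U_t\ge\Gamma_l$. As $U_t$ is non-decreasing, epoch $l$ is $(t_l,t_{l+1}]$.

By (8), $t_{k+1}\le T'$. Also $\mathrm{OPT}(t)$ grows by at most $1$ per round. So for $l\in\{k-1,k,k+1\}$, (8) gives
$$\Gamma_l/60\le\mathrm{OPT}(t_l)\le2\Gamma_l.\tag{12}$$

Let $t_{k-1}\le t<t_{k+1}$. Then $\mathrm{OPT}(t)=\Omega(P)$ and $U_t\le60\,\mathrm{OPT}(t)$. For large $M$, (10) yields
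$$\mathrm{Rew}_t\ge61b\,\mathrm{OPT}(t)-O(R)\ge bU_t.$$
The left inequality of (3) thus holds. If the right one fails at such a $t$, then $t\ge\mathrm{OPT}(t)/\bar r$ gives $\mathrm{Rew}_t\ge\mathrm{OPT}(t)^2/(144\bar rT)$, which proves (11). We may therefore assume that all rounds of epochs $k-1$ and $k$ are free.

For $l\in\{k-1,k\}$, let $(x_l,\tau_l)$ attain $\mathrm{OPT}(t_{l+1})$. By (12), $x_l$ earns at least $\Gamma_{l+1}/60-2\Gamma_l\ge14\Gamma_l$ on $(t_l,\tau_l]$. By (S3), it earns at least $6\Gamma_l$ on the packing rounds of this interval.

In particular, epoch $k-1$ has at least $\Gamma_{k-1}/\bar r$ packing rounds. Hence
$$B_k\ge b\Gamma_{k-1}/\bar r\ge R\ge\log2d.$$
Since also $\Gamma_k\le T$, the packing learner runs in epoch $k$. Its price vector starts with norm $\Gamma_k/B$ and never decreases. There are two cases.

- *The norm stays below $2\Gamma_k/B$.* Feasibility of $(x_k,\tau_k)$ and monotonicity of the prices give $\sum_t\nu_t^\top C_tx_k\le2\Gamma_k$, summed over the epoch's packing rounds up to $\tau_k$. By Lemma 2, the learner earns at least $4\Gamma_k-O(R)$. This proves (11), because $\Gamma_k=\Omega(P)$ and $P\le\bar rT$.
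- *The norm reaches $2\Gamma_k/B$.* Since $B_k\ge\log2d$, one round increases the norm by at most $2(\log2d)\,\nu_t^\top c_t/B_k$. Lemma 2 with the null arm shows that the learner earns at least
$$\sum_t\nu_t^\top c_t-O(R)\ \ge\ \frac{B_k\Gamma_k}{2B\log2d}-O(R)\ \ge\ \frac{\Gamma_{k-1}\Gamma_k}{2\bar rT\log2d}-O(R).$$
This is again (11). ∎

### B.2 Proof of Theorem 4

Let $n=\lceil1/b\rceil$, fix $\zeta\in(0,1)$, and put $\omega=\zeta^n$. All instances below contain the null arm and $n$ further *idle* arms with zero outcomes. Idle arms do not affect $(\sigma_r,\sigma_c)$-stationarity. We first show that the policy cannot spend ahead of schedule.

**Lemma 5.** *Suppose a policy has ratio $b$ on all environments. On a deterministic instance with $n$ idle arms and rewards at most $\omega$, for every $s\le T$,*
$$\mathbb E\max_j\sum_{t\le s}c_{t,j}\le bs+n\zeta T+o(T).$$

*Proof.* Change the instance after round $s$. Split the remaining rounds into consecutive windows $J_1,\dots,J_n$ of length at most $B+1$. In $J_l$, idle arm $l$ earns $\zeta^{n-l}$ and consumes one unit of every resource. All other outcomes are zero. Let $N_l$ count the plays of idle arm $l$ in $J_l$.

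Suppose all outcomes after $J_l$ are set to zero. Then $\mathrm{OPT}\ge\zeta^{n-l}(|J_l|-1)$ and $\mathrm{Rew}\le\zeta^{n-l}(N_l+\zeta T)$. Hence
$$\mathbb EN_l\ge b|J_l|-\zeta T-o(T).$$
This truncation does not change the law of $N_l$. Without it, $\max_j\sum_{t\le s}c_{t,j}+\sum_lN_l\le B+1$. Take expectations. ∎

**Part 1.** Let $\gamma=\sigma_c+(1-\sigma_c)/d$ and fix $0<p<\min\{1,b/\gamma\}$. Choose a multiple $H$ of $d$ with $p(\gamma+1/H)\le b$. Fix a small $\delta_H>0$, define $\delta_k=\delta_{k+1}^2/6$ for $k<H$, and take $\zeta\le\delta_1/(2n)$.

There are arms $1,\dots,H$ and $H$ phases of $\ell=\lfloor pT/H\rfloor$ rounds each. Let $j(k)$ cycle through the resources.

- During the phases, arm $i$ earns $\omega(1-\delta_i)$.
- In phase $k$, the arms $i\le k$ consume one unit of every resource. The arms $i>k$ consume one unit of resource $j(k)$ and $\sigma_c$ of the others.
- After the last phase, rewards are multiplied by $\sigma_r$, and these arms consume one unit of every resource.

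The instance is $(\sigma_r,\sigma_c)$-stationary. Playing arm $k$ through the end of phase $k$ uses at most $\ell(\gamma H+1)\le B$ of each resource, so it is feasible.

Let $a_kT$ be the expected number of plays of arms $1,\dots,H$ in the first $k$ phases. Let $q_kT$ be the expected number of plays of arms $i>k$ in phase $k$. Put $Q_k=\sum_{l\le k}q_l$ and $s_k=k\ell/T$.

In the first $k$ phases, every play of these arms uses a unit of resource $j(k)$, except possibly those counted in $Q_{k-1}$. By Lemma 5,
$$a_k\le bs_k+Q_{k-1}+\delta_1/2+o(1).\tag{13}$$
For $k<H$, set all outcomes after phase $k$ to zero and use the ratio $b$ against arm $k$:
$$a_k-\delta_{k+1}q_k\ge bs_k(1-\delta_k)-o(1).$$
For large $T$, these two inequalities give $\delta_{k+1}q_k\le Q_{k-1}+2\delta_k$.

We claim that $Q_{k-1}\le\delta_k$ for all $k\le H$. This holds for $k=1$. If it holds for some $k<H$, then $q_k\le3\delta_k/\delta_{k+1}=\delta_{k+1}/2$, and so $Q_k\le\delta_{k+1}$. This proves the claim.

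By (13), $a_H\le bp+2\delta_H$ for large $T$. Over the whole horizon, every play of these arms uses a unit of every resource, except those counted in $Q_{H-1}$. So the expected total number of such plays is at most $(b+2\delta_H)T$. Consequently,
$$\mathbb E[\mathrm{Rew}]\le\omega T\big((1-\sigma_r)bp+\sigma_rb+2\delta_H\big),\qquad\mathrm{OPT}\ge\omega(1-\delta_H)H\ell.$$
Let $T\to\infty$, then $\delta_H\to0$, and then $p\to\min\{1,b/\gamma\}$. We obtain
$$\alpha\le(1-\sigma_r)b+\sigma_r\max\{b,\gamma\}=b+\sigma_r(\gamma-b)^+.$$

**Part 2.** Let $H=\lfloor\log_2d\rfloor$. Fix $c\in[\sigma_c,1]$ with $c>0$, and let $p=\min\{1,\ b/(c/H+\sigma_c)\}$. Index $2^H$ arms and $2^H$ resources by $\{0,1\}^H$. The other resources are unused. Draw $J\in\{0,1\}^H$ uniformly before the game.

There are $H$ phases of $\ell=\lfloor pT/H\rfloor$ rounds each, in which these arms earn $\omega$. In phase $k$, arm $i$ consumes $c$ of resource $j$ if
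$$(j_1,\dots,j_k)=(J_1,\dots,J_{k-1},i_k),$$
and $\sigma_c$ otherwise. After the last phase, the arms earn $\sigma_r\omega$ and consume one unit of each indexed resource. Every such instance is $(\sigma_r,\sigma_c)$-stationary.

Consider the arm indexed by the bitwise complement of $J$. The displayed condition holds for it and a resource $j$ only in the phase where $j$ first differs from $J$. So it uses at most $\ell(c+H\sigma_c)\le B$ of each resource during the phases, and $\mathrm{OPT}\ge\omega H\ell$.

The policy's plays in phase $k$ are independent of $J_k$. Each play of an indexed arm therefore uses at least $c/2$ of resource $J$ in expectation. By Lemma 5, the expected number of such plays during the phases is at most $2(bp+n\zeta)T/c+o(T)$. After the phases, the policy earns at most $\sigma_r\omega B$. Letting $T\to\infty$ and then $\zeta\to0$ gives
$$\alpha\le\frac{2b}c+\frac{\sigma_rb}p\le\frac{2b}c+b+\frac{\sigma_rc}H+\sigma_r\sigma_c.$$
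Choose $c$ to be $\sqrt{bH/\sigma_r}$ clipped to $[\sigma_c,1]$, with $c=1$ if $\sigma_r=0$. Then
$$\frac bc\le b+\sqrt{\frac{b\sigma_r}H},\qquad\frac{\sigma_rc}H\le\sigma_r\sigma_c+\sqrt{\frac{b\sigma_r}H},$$
and the bound follows. ∎

## Appendix C. Discussion on the Benchmarks

Liu et al. (2022) use the dynamic benchmark
$$\mathrm{LP}=\max\Big\{\sum_t\mu_t^\top x_t:\ \sum_tC_tx_t\le T\mathbf b,\ x_t\in\Delta_m\Big\}.$$
When the speed of change is unrestricted, the interpolation against this benchmark is simpler. For every $d$, the optimal ratio is $\sigma_r\max\{\sigma_c,b\}$, and Algorithm 1 attains it.

For the guarantee, let $\bar x$ be the average of the optimal $x_t$. For every round $s$, stationarity gives $\sigma_cC_s\bar x\le\mathbf b$ and $\mu_s^\top\bar x\ge\sigma_r\mathrm{LP}/T$. Hence $\max\{\sigma_c,b\}\,\bar x$ is affordable, and (5) applies.

For the converse, choose a uniformly random non-null arm independently for each round. Give it reward $1$ and consumption $\sigma_c$ of every resource. Give the other non-null arms reward $\sigma_r$ and consumption $1$. Then $\mathrm{LP}\ge B/\max\{\sigma_c,b\}$. Any non-null play has expected reward at most $\sigma_r+1/(m-1)$ and expected consumption at least $1-1/(m-1)$. Letting $T\to\infty$ and then $m\to\infty$ bounds the ratio of every policy by $\sigma_r\max\{\sigma_c,b\}$.

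This ratio is zero in the adversarial case. The fixed-distribution benchmark of the main text is the one that connects the two known extremes.
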